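# What a Random Probe Is Worth: Minimax Hybrid Gradient Estimation for Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid gradient estimator of Sharma et al. spends $n$ queries on random directions and uses the answers as a probe to choose $m$ coordinates to query. Its analysis gives relative variance of order $d/(n+m)$ in dimension $d$, which is also obtained by choosing the coordinates uniformly. We ask what the probe is worth. For gradients of effective sparsity $s$, we determine up to absolute constants the least variance of any unbiased estimator built from these two kinds of queries. With $\Lambda=\log(d/(n+m))$ and $\Lambda\lesssim n\le m\ll d$, it is
$$\frac dm\min\Big\{1,\ \sqrt{\frac{s}{n\Lambda}},\ \frac sn\Big\}.$$
Thus the probe starts to help at $n\asymp s/\Lambda$, with fewer directions than nonzero entries, and for larger $n$ the two budgets multiply. No choice of importance sampling probabilities attains this bound for all $s$. We attain it by thresholding the probe and reweighting with leave-one-out selection probabilities. The lower bound allows fully adaptive coordinate queries and extends to optimization without any unbiasedness requirement. At high accuracy $\varepsilon$, the optimal query cost of hybrid methods for stochastic convex optimization is $\Theta(\sqrt{ds}/\varepsilon^2)$, compared with $\Theta(\sqrt{ds\log(d/s)}/\varepsilon^2)$ for random directions alone.

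## I. Introduction

Zeroth-order (ZO) methods replace a gradient by an estimate formed from differences of function values. The two standard choices are the random gradient estimator (RGE), which uses isotropic random directions [2], [3], and the coordinate-wise gradient estimator (CGE) [4]. With $q\ll d$ queries, both have relative variance of order $d/q$. Without further structure, the resulting convergence rates are optimal [5].

Sharma et al. [1] combined the two into a hybrid gradient estimator (HGE). They insert the RGE into the sparsification rule of Wangni et al. [6], and sample the coordinates of the CGE with the resulting probabilities. If the rule were given the true gradient $g$, then $m$ coordinates would yield variance at most $\|g\|_1^2/m$, which can be far below $d\|g\|_2^2/m$. However, the bounds in [1] are best for uniform probabilities, so they show no benefit from using the RGE as a probe.

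Other work exploits sparsity by recovering the gradient. Wang et al. [7] use the Lasso and its de-biased version. ZORO [8] applies sparse recovery to $O(s\log(d/s))$ random directions, and GraCe [9] uses $O(s\log\log(d/s))$ adaptively designed directions. The last two discard the small coordinates and are biased. An approximate gradient can be made unbiased by using it as a control variate [10], and sampling probabilities can also be derived from curvature information [11].

Streaming algorithms offer a different route. The sampler of Cohen, Pagh and Woodruff [12] reproduces weighted coordinate sampling, with high probability, from $O(m)$ coordinates and $O(m\log d)$ specially designed heavy-tailed measurements. Such directions lie outside the query model of [1], and our lower bounds do not apply to them. Our results show that an isotropic probe cannot match that sampler. To our knowledge, none of these works determines what isotropic and coordinate queries can achieve together.

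### A. Contributions

- We show that HGE has infinite variance under its stated sampling rule. When $n\le s$, no other rule improves on $d/(n+m)$.
- We construct an exactly unbiased estimator that does improve on it. It needs no knowledge of $s$, and its variance is $O(d\|g\|_1^2/(nm))$, with no logarithmic factor.
- We prove a matching lower bound for every sparsity and every split of the budget in the range of Assumption 1 below. This is the main result.
- We derive the minimax query cost of hybrid methods for stochastic convex optimization, and an improved nonconvex rate.

Section II fixes the model, Section III gives the estimator, and Section IV gives the lower bound. Section V treats optimization and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries

We minimize $f(x)=\mathbb E_\xi F(x;\xi)$. For a fixed point and sample, write $g=\nabla F(x;\xi)\in\mathbb R^d$. A query in direction $u$ returns $\langle u,g\rangle$, the limit of the difference quotient as the smoothing parameter $\mu$ tends to zero. Positive $\mu$ is discussed at the end of Section V.

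We write $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Hybrid procedures.** An $(n,m)$-*hybrid procedure* receives an $n\times d$ matrix $U$ of independent $N(0,1)$ entries, together with the *probe* $y=Ug$. It then reads at most $m$ coordinates of $g$, adaptively. It may use private randomness and arbitrary computation. We write $U_i$ for the $i$th column of $U$.

Rescaling the rows shows that Gaussian directions are equivalent to the spherical directions of [1], where $n,m$ are called $n_{\rm r},n_{\rm c}$. Interleaving the two kinds of queries adds no power, since the random directions can all be drawn first.

**Assumption 1.** The budgets satisfy $\Lambda:=\log\frac{d}{n+m}\ge C_0$ and $n\ge C_0\Lambda$, for a sufficiently large absolute constant $C_0$. The case $m=0$ is allowed.

**Effective sparsity.** For $1\le s\le d$, define the norm
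$$|g|_s^2=\|g\|^2+\|g\|_1^2/s .$$
If $\|g\|_1^2\le s\|g\|^2$, as for every $s$-sparse vector, then $|g|_s^2\le2\|g\|^2$. The *variance factor* of an unbiased estimator $\hat g$ is
$$\sup_{g\ne0}\ \mathbb E\|\hat g-g\|^2/|g|_s^2 .$$
Let $V_s(n,m)$ be its infimum over all $(n,m)$-hybrid procedures with $\mathbb E\hat g=g$ for every $g$.

**HGE.** Consider estimators of the form
$$\hat g=\alpha\,\hat g^{\rm RGE}+(1-\alpha)\,\hat g^{\rm IS},\qquad \hat g^{\rm IS}_i=h_i+\frac{\mathbf 1\{i\in\mathcal I\}}{p_i}(g_i-h_i).\tag{1}$$
Here $\alpha\in[0,1]$ is fixed, and $\hat g^{\rm RGE}=\frac dn\sum_j\langle u_j,g\rangle u_j$, where $u_j$ are the normalized rows of $U$. The vectors $h,p$ are functions of $(U,y)$. The set $\mathcal I$ is drawn from the probe alone, with inclusion probabilities $p_i>0$ and $\sum_ip_i\le m$.

HGE takes $h=0$ and $p_i=\min\{1,|\hat g^{\rm RGE}_i|/\vartheta\}$, where $\vartheta$ makes $\sum_ip_i=m$. Our question is:

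*How large must the probe be before it helps to choose coordinates, and how much does it then help?*

## III. Leave-One-Out Hybrid Estimator

We first record the limits of the form (1).

**Proposition III.1.** *Suppose Assumption 1 holds and $m\ge1$.*

1. *If $\alpha<1$, HGE has infinite variance at every $g$ with at least two nonzero coordinates.*
2. *If $n\le s$, every estimator of the form (1) has variance factor at least $cd/(n+m)$.*

*Proof.* See Appendix A. ∎

The theorems of [1] assume a positive lower bound on the $p_i$. Part 1 shows that the sampling rule does not supply one.

**Design of the weights.** The weight $1/p_i$ in (1) is fixed before $g_i$ is read. After reading $g_i$, however, we can remove its contribution from the probe and compute how likely a coordinate of that size was to be selected. The noise in the probe can then serve as the sampling randomness.

Conditioning on everything except one item's own randomness is the device behind priority sampling [13] and bottom-$k$ estimators (see [12]). Here it is applied to a column of a dense sketch. Let $\bar\Phi$ denote the standard Gaussian tail function.

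> **Algorithm 1: threshold and reweight**
>
> 1. If $y=0$, return $0$. Otherwise compute the scores $v_i=\langle U_i,y\rangle/\|y\|$.
> 2. Define $t$ by $2\bar\Phi(t)=m/d$, and let $\mathcal S=\{i:|v_i|>t\}$.
> 3. Read a uniformly random subset $\mathcal I\subseteq\mathcal S$ of size $\min\{m,|\mathcal S|\}$.
> 4. For $i\in\mathcal I$, set $r_i=y-g_iU_i$ and
> $$\pi_i=\Pr_{u\sim N(0,I_n)}\big(|\langle u,r_i+g_iu\rangle|>t\|r_i+g_iu\|\big).$$
> 5. Return $\hat g_i=\dfrac{|\mathcal S|}{|\mathcal I|}\dfrac{g_i}{\pi_i}$ for $i\in\mathcal I$, and $\hat g_i=0$ otherwise.

The probability $\pi_i$ depends only on $|g_i|/\|r_i\|$. The algorithm therefore needs $O(nd)$ arithmetic operations and at most $m$ evaluations of a fixed function of one variable.

**Proposition III.2.** *Let $1\le m\le d/4$, $\lambda=\log(d/m)$ and $144\lambda\le n\le2m\lambda$. Algorithm 1 is unbiased, and for $g\neq0$,*
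$$\mathbb E\hat g_i^2\le Cg_i^2\Big[1+\frac dm\exp\Big(-c\sqrt{n\lambda}\,\frac{|g_i|}{\|g\|}\Big)\Big].\tag{2}$$

*Proof.* See Appendix B. ∎

The RGE estimates each coordinate with error about $\|g\|/\sqrt n$. By (2), coordinates a factor $\sqrt\lambda$ below this level already benefit from the probe. The reason is that the threshold lies far in the Gaussian tail, where a small shift changes the selection probability by a large factor.

**Peeling.** Large coordinates add noise to all the other scores. We use half of each budget to find and read them in stages of geometrically increasing size. We then apply Algorithm 1 to the remainder.

**Theorem III.3.** *Suppose Assumption 1 holds and $m\ge n/\Lambda$. There is an unbiased $(n,m)$-hybrid estimator, depending only on $d,n,m$, such that for every $g$,*
$$\mathbb E\|\hat g-g\|^2\le C\,\frac dm\min\Big\{\|g\|^2,\ \frac{\|g\|_1\|g\|}{\sqrt{n\Lambda}},\ \frac{\|g\|_1^2}{n}\Big\}.$$

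*Proof.* See Appendix B. ∎

## IV. Minimax Variance

Define
$$W=\min\Big\{\frac dn,\ \frac{ds\Lambda}{n^2},\ \frac dm,\ \frac dm\sqrt{\frac s{n\Lambda}},\ \frac{ds}{nm}\Big\},\tag{3}$$
omitting the last three terms if $m=0$.

**Technical challenges.** The probe is noiseless, so a hard gradient must generate its own noise. Coordinate queries can locate and remove that noise, and they are chosen using the same matrix that produced it. Finally, matching (3) without a logarithmic loss requires noise generated by far fewer than $n$ entries. The construction below has one signal component and two noise components.

**The hard distributions.** Set
$$\theta=\min\Big\{\frac1{\sqrt{n\Lambda}},\frac{\sqrt s}n\Big\},\qquad \nu=\frac1d\min\Big\{\frac1{\theta^2},\frac{\sqrt s}\theta\Big\},$$
$$\sigma^2=8n,\qquad J=\lceil\log_4\Lambda\rceil,\qquad k=\lceil6n/\Lambda\rceil .$$
Direct substitution gives
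$$n\le\nu d\le n\Lambda,\qquad W=\min\{d\Lambda\theta^2,\ \theta^2\nu d^2/m\}.\tag{4}$$
Assumption 1 ensures $\nu\le1/2$ and $Jk\le n$.

Choose disjoint coordinate blocks $\mathcal A,\mathcal B,\mathcal C$ with sizes in $[d/6,d/3]$, and draw three independent vectors.

- *Signal.* The vector $b$ is supported on $\mathcal B$. Its entries are independent, lie in $\{0,\pm1\}$, and satisfy $\Pr(b_i=\pm1)=\nu(1\pm\beta_i)/2$. The parameter is $\beta\in[-\frac12,\frac12]^{\mathcal B}$.
- *Fine noise.* The block $\mathcal C$ consists of $100n$ equal sections. The set $\mathcal T$ contains one uniformly random index from each. The vector $\zeta$ is standard Gaussian on $\mathcal T$ and zero elsewhere.
- *Coarse noise.* The block $\mathcal A$ consists of $J$ layers of $k$ sections, all of size $M$. The vector $w$ has one uniformly placed nonzero entry in each section. In layer $j$ that entry equals $2^{j-1}\sigma\sqrt{3/k}$.

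Let $g=\theta(b+\zeta+w-\mathbb Ew)$. We have $\|w\|^2=(4^J-1)\sigma^2\le32n\Lambda$ and $\|w\|_1\le Cn$. Also $\mathbb E\|\zeta\|^2=100n$, $\mathbb E\|\zeta\|_1^2\le Cn^2$, $\mathbb E\|b\|^2\le\nu d$ and $\mathbb E\|b\|_1^2\le2(\nu d)^2$. Hence
$$\mathbb Eg=\theta\nu\beta,\qquad\mathbb E|g|_s^2\le C.\tag{5}$$

Let $D$ be the transcript of a procedure, including $U$ and its private randomness. The law of $D$ is a finite mixture over $b$, with positive weights that are smooth in $\beta$. Its score is $\mathbb E[\psi\mid D]$, where $\psi_i=b_i/(1+\beta_ib_i)$. The trace of its Fisher information is therefore
$$\mathcal J(D)=\mathbb E\|\mathbb E[\psi\mid D]\|^2 .$$

**Proposition IV.1.** *Under Assumption 1, every $(n,m)$-hybrid procedure satisfies, for every $\beta$,*
$$\mathcal J(D)\le I_*:=C(\nu m+\nu^2d/\Lambda).$$

*Proof.* See Appendix C. ∎

The proof first shows that $\zeta$ can be replaced by external Gaussian noise. It then shows that $w$ effectively multiplies the variance of that noise by $\Lambda$, even under adaptive reads.

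The section structure is borrowed from sparse superposition codes [14], and geometrically scaled layers appear in the lower bound of Do Ba et al. [15]. Our second-moment calculation extends that of Reeves, Xu and Zadik [16] to several layers and adaptive reads.

**Theorem IV.2.** *Under Assumption 1, for all $1\le s\le d$,*
$$cW\le V_s(n,m)\le CW .$$

*Proof.* See Appendix D. ∎

**Tradeoff between the two kinds of queries.** Table I lists the main regimes. For dense gradients, $s=d$, the order $d/(n+m)$ of [1] is optimal. For $s\le n/\Lambda$,
$$V_s(n,m)\asymp\frac{ds\Lambda}{n(n+\Lambda m)} .$$
The first factor in the denominator comes from the probe. In the second factor, one coordinate query is worth $\Lambda$ random directions.

| Estimator | Regime | Variance factor |
|---|---|---|
| RGE with uniform CGE [1] | all | $\Theta(d/(n+m))$ |
| Best of the form (1) | $n\le s$ | $\Theta(d/(n+m))$ |
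| Best with random directions only | $m=0$ | $\Theta(\frac dn\min\{1,\frac{s\Lambda}n\})$ |
| Best hybrid, $m\ge n$ | $n\le s/\Lambda$ | $\Theta(d/m)$ |
| Best hybrid, $m\ge n$ | $s/\Lambda\le n\le s\Lambda$ | $\Theta(\frac dm\sqrt{s/(n\Lambda)})$ |
| Best hybrid, $m\ge n$ | $n\ge s\Lambda$ | $\Theta(ds/(nm))$ |

*Table I. Variance factors under Assumption 1.*

## V. Hybrid Methods for Stochastic Optimization

A *hybrid method* runs for $T$ iterations with fixed budgets $(n,m)$. In each iteration it chooses a point, draws a fresh sample, and applies a hybrid procedure to the stochastic gradient. Its choices and output may depend arbitrarily on the past, and it need not form gradient estimates. Its function query cost (FQC) is $T(n+m)$.

**Theorem V.1.** *Suppose Assumption 1 holds.*

1. *Consider differentiable convex losses on the Euclidean unit ball with $\mathbb E|\nabla F(x;\xi)|_s^2\le1$ for all $x$. For $T\ge d^2$, the minimax value of $\mathbb Ef(\hat x)-\min f$ over hybrid methods is $\Theta\big(\sqrt{(1+W)/T}\big)$. The upper bound holds for all $T$.*
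2. *Let $f$ be $L$-smooth on $\mathbb R^d$, with $f(x_0)-\inf f\le\Delta$. Suppose the stochastic gradients are unbiased and $\mathbb E|\nabla F(x;\xi)-\nabla f(x)|_s^2\le G^2$ for all $x$. Then a hybrid method achieves*
$$\mathbb E\|\nabla f(\hat x)\|^2\le CG\sqrt{\frac{L\Delta(1+W)}T}+C\,\frac{L\Delta(1+W)d}{sT}.$$

**Corollary V.2.** *In the setting of part 1, let $s\le cd$ and $\varepsilon\le c/d$. The least FQC that guarantees error $\varepsilon$, over budgets satisfying Assumption 1, is $\Theta(\sqrt{ds}/\varepsilon^2)$. It is attained at $n=m=\lceil\sqrt{ds}\,\rceil$. With $m=0$, the least FQC is $\Theta(\sqrt{ds\log(d/s)}/\varepsilon^2)$.*

*Proof.* See Appendix E for both statements. ∎

The corresponding FQC in [1] is $O(d/\varepsilon^2)$. Part 2 gives the same improvement from $d$ to $\sqrt{ds}$ in the leading nonconvex term. There, only the gradient noise needs to be effectively sparse.

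**Positive smoothing parameter.** The lower bounds use linear losses, so they hold for difference quotients with any $\mu$.

For Theorem III.3, suppose $F(\cdot;\xi)$ has a Lipschitz gradient, and run the estimator on difference quotients. While the exact residual is nonzero, its selections are almost surely locally constant in the answers, and its weights are continuous. The weights are always at most $C(d/m)^2$, by (6) below. Thus stages with zero exact residual contribute a vanishing amount.

By dominated convergence, the output converges in mean square to the exact one as $\mu\to0$. We do not quantify how small $\mu$ must be.

## VI. Conclusion

An isotropic probe helps to choose coordinates once it has more than about $s/\Lambda$ directions. Beyond $s\Lambda$ directions, the optimal variance is inversely proportional to the product of the two budgets. We attained these gains by computing each weight after its coordinate has been read, and showed that no hybrid procedure does better. Sharp constants, probes with fewer than $\Lambda$ directions, and noisy function values remain open.

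## Appendix A. Proof of Proposition III.1

Given the probe, $\hat g^{\rm IS}$ is unbiased with variance $\sum_i(g_i-h_i)^2(1/p_i-1)$. The errors of the two terms in (1) are therefore uncorrelated.

*Part 1.* Fix $i$ with $g_i\ne0$. Choose a unit vector $u$ whose only zero entry is the $i$th, with $\langle u,g\rangle\ne0$. Consider the configuration in which all $n$ directions equal $u$.

Near this configuration, $d-1\ge m+1$ entries of $\hat g^{\rm RGE}$ are bounded away from zero, and hence so is $\vartheta$. Thus $1/p_i$ is at least a positive multiple of $1/|\hat g_i^{\rm RGE}|$ there.

At the configuration, the smooth function $\hat g_i^{\rm RGE}$ vanishes. Moving one direction along the $i$th axis changes it at the nonzero rate $(d/n)\langle u,g\rangle$. Its reciprocal is therefore not locally integrable, and $\mathbb E[1/p_i]=\infty$.

*Part 2.* Let $\sqrt n\,g$ be standard Gaussian on a fixed set of $2n+1$ coordinates. On the complement $\mathcal R$, give it independent Bernoulli$(q)$ entries, with $q=n/d$. Since $s\ge n$, we have $\mathbb E|g|_s^2\le C$.

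Let $\kappa_i=\operatorname{Var}(g_i\mid U,y)$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\|\hat g^{\rm IS}-g\|^2\ge\mathbb E\sum_{i\in\mathcal R}\kappa_i\Big(\frac1{p_i}-1\Big)\ge\frac1m\Big(\sum_{i\in\mathcal R}\mathbb E\sqrt{\kappa_i}\Big)^2-1 .$$

Revealing the other entries in $\mathcal R$ can only decrease $\mathbb E\sqrt{\kappa_i}$. What remains is a test between $N(0,\Sigma)$ and $N(U_i,\Sigma)$, where $\Sigma$ is an independent $n\times n$ Wishart matrix with $2n+1$ degrees of freedom. Their Hellinger affinity is $\exp(-U_i^\top\Sigma^{-1}U_i/8)$. Since $\mathbb E\Sigma^{-1}=I_n/n$,
$$\mathbb E\sqrt{\kappa_i}\ge\sqrt{q(1-q)/n}\;\mathbb E\,e^{-U_i^\top\Sigma^{-1}U_i/8}\ge\sqrt{q(1-q)/n}\;e^{-1/8}.$$
So $\hat g^{\rm IS}$ has average variance at least $cd/m$.

The RGE has variance $(d-1)\|g\|^2/n$, and $\mathbb E\|g\|^2\ge1$. Minimizing $c\alpha^2d/n+c(1-\alpha)^2d/m$ over $\alpha$ finishes the proof. ∎

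## Appendix B. Analysis of the Estimator

### A. Proof of Proposition III.2

The definition of $t$ gives $t\ge1$ and $c\lambda\le t^2\le2\lambda$. In particular $n\ge72t^2$. If $g_i=0$ then $\hat g_i=0$, so assume $g_i\ne0$.

*Unbiasedness.* The vector $r_i=\sum_{j\ne i}g_jU_j$ is independent of $U_i$. Hence $\Pr(i\in\mathcal S\mid r_i)=\pi_i$. Averaging first over $\mathcal I$ and then over $U_i$ gives $\mathbb E\hat g_i=g_i$.

*Selection probability.* Let $h=|g_i|/\|r_i\|$. We claim that
$$1/\pi_i\le8+8(d/m)e^{-thn/24}.\tag{6}$$
If $r_i=0$, then $\pi_i=\Pr(\chi_n>t)\ge1/2$, and the claim holds.

Otherwise, by symmetry take $g_i>0$ and $r_i$ along the positive first axis. Write $u=(Z,u')$ and $H=\|u'\|^2$. The score of $u$ is
$$\frac{Z(1+hZ)+hH}{\sqrt{(1+hZ)^2+h^2H}}=Z\cos\phi+\sqrt H\sin\phi,\qquad\tan\phi=\frac{h\sqrt H}{1+hZ}.$$

Suppose $0\le Z\le3t$ and $H\ge n/2$. Then $Z\le\sqrt H/2$ and $\sin\phi\ge\frac13\min\{1,h\sqrt H\}$. Since $\cos\phi\ge1-\sin\phi$, the score is at least
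$$Z+\tfrac16\min\{\sqrt H,hH\}\ge Z+\delta,\qquad\delta:=\min\{t,hn/12\}.$$
As $\Pr(H\ge n/2)\ge1/2$ and $\bar\Phi(3t)\le\bar\Phi(t)/2$, we get $\pi_i\ge\bar\Phi(t-\delta)/4$.

If $\delta=t$, this bound is $1/8$. Otherwise use $\bar\Phi(t-\delta)\ge e^{t\delta-\delta^2/2}\bar\Phi(t)\ge e^{t\delta/2}\bar\Phi(t)$. This proves (6).

*Size of $\mathcal S$.* A Gaussian variable $Y$ with mean $a$ and variance at most one satisfies
$$\Pr(|Y|>t)\le C\bar\Phi(t)+Ca^2/t^2.\tag{7}$$
This is trivial for $|a|\ge t/2$. Otherwise the probability is at most $2\bar\Phi(t-|a|)$. That is at most $C\bar\Phi(t)$ if $|a|\le1/t$, and at most $2\bar\Phi(t/2)\le Ct^{-4}\le Ca^2/t^2$ if $|a|>1/t$.

Let $\varrho^2=\sum_{j\ne i}g_j^2$ and write $\|r_i\|^2=\varrho^2X$, where $X\sim\chi_n^2$. Given $(U_i,r_i)$, the probe is fixed. For $j\ne i$, the column $U_j$ is then Gaussian with mean $g_jr_i/\varrho^2$ and covariance at most $I_n$.

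So the scores $v_j$ are conditionally Gaussian with variances at most one, and their squared means sum to at most $X$. If $\varrho=0$, the means vanish and we take $X$ to be an independent $\chi^2_n$ variable. By (7) and $n\le Cmt^2$,
$$\mathbb E[\,|\mathcal S|\mid U_i,r_i]\le1+Cm+CX/t^2\le Cm(1+X/n).$$

*Second moment.* It follows that
$$\mathbb E\hat g_i^2=g_i^2\,\mathbb E\frac{\mathbf 1\{i\in\mathcal S\}\max\{1,|\mathcal S|/m\}}{\pi_i^2}\le Cg_i^2\,\mathbb E\frac{1+X/n}{\pi_i}.$$
On $\{X\le4n\}$ we have $h\ge|g_i|/(2\sqrt n\|g\|)$, and (6) gives the bound in (2). The event $\{X>4n\}$ contributes at most $Cg_i^2(d/m)e^{-n/4}\le Cg_i^2$. ∎

### B. Proof of Theorem III.3

**Lemma B.1.** *Take a probe with $n'\ge3$ directions and read the $m'$ coordinates with the largest $|v_i|$, where $2\le m'\le d$. Let $g^+$ be $g$ with those coordinates set to zero. Then*
$$\mathbb E\|g^+\|^2\le C\|g\|_1\|g\|\Big(\frac1{\sqrt{m'}}+\sqrt{\frac{\log(3d/m')}{n'}}\Big).$$

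*Proof.* Scale so that $\|g\|=1$. Then $v=Rg+Z$, where $R=\|y\|\sim\chi_{n'}$ and $Z\sim N(0,I-gg^\top)$ are independent. Put
$$\omega=2\sqrt{\log\Big(\frac2{m'}\sum_ie^{Z_i^2/4}\Big)}.$$
Jensen's inequality gives $\mathbb E\omega\le2\sqrt{\log(3d/m')}$.

At most $m'/2$ indices have $|Z_i|>\omega$, and at most $m'/2$ have $|g_i|>\sqrt{2/m'}$. Every unread index therefore has $|v_i|\le R\sqrt{2/m'}+\omega$, and so
$$|g_i|\le\sqrt{2/m'}+(\omega+|Z_i|)/R .$$
Multiply by $|g_i|$, sum, and use $\mathbb ER^{-1}\le(n'-2)^{-1/2}$. ∎

Let $K=n/\Lambda\le m$ and $j_0=\lfloor\log_4K\rfloor$. For $j=j_0,j_0-1,\dots,2$, apply Lemma B.1 to the current residual with $\lfloor2^{-j}n\rfloor$ fresh directions and $\lfloor2^{-j}m\rfloor$ reads. The probe of the residual is obtained by subtracting the contributions of the coordinates already read. These stages use at most half of each budget.

Let $\epsilon_j\|g\|_1^2$ be the mean squared norm of the residual before stage $j$, with $\epsilon_1$ referring to the final residual. Since $\log(d/m)\le2\Lambda$, the lemma and Jensen's inequality give
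$$\epsilon_{j-1}\le C_12^j\sqrt{\epsilon_j/K}$$
for an absolute constant $C_1\ge1$. Also $\epsilon_{j_0}\le1\le4^{j_0+1}/K$. Downward induction yields $\epsilon_j\le16C_1^24^j/K$. The final residual $g'$ thus satisfies $\|g'\|_1\le\|g\|_1$ and
$$\epsilon^2:=\mathbb E\|g'\|^2\le\min\{\|g\|^2,\ C\|g\|_1^2\Lambda/n\}.\tag{8}$$

Apply Algorithm 1 to $g'$ with budgets $\lfloor n/2\rfloor,\lfloor m/2\rfloor$, and add the known vector $g-g'$. Proposition III.2 applies with $\lambda\in[\Lambda,3\Lambda]$, so the result is unbiased. Summing (2) and using $ze^{-az}\le1/a$, its variance is at most
$$C\epsilon^2+C\frac dm\min\Big\{\epsilon^2,\ \frac{\|g\|_1\epsilon}{\sqrt{n\Lambda}}\Big\}.$$
By (8), $\epsilon^2\le C\Lambda\|g\|_1\epsilon/\sqrt{n\Lambda}$. Since $\Lambda\le d/m$, the second term absorbs the first. Substituting (8) proves the theorem. ∎

## Appendix C. Proof of Proposition IV.1

Since $\nu d\ge n$, raising $m$ to $\lceil n/\Lambda\rceil$ changes $I_*$ by at most a constant factor. Keeping $\Lambda$ at its original value, we may therefore assume
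$$m\ge n/\Lambda,\qquad de^{-\Lambda}\le n+m\le2de^{-\Lambda}.\tag{9}$$
As $\theta$ and $\mathbb Ew$ are known, we take the unknown vector to be $b+\zeta+w$. We assume no coordinate is read twice.

We use two published facts.

- If $A$ is an $n\times K$ standard Gaussian matrix with $K\ge n$, its least singular value is at most $\sqrt K-\sqrt n-a$ with probability at most $e^{-a^2/2}$, for $a\ge0$. Also $\mathbb E\|A\|_{\rm op}^2\le CK$ [17].
- If $Q$ is Gaussian with covariance $\kappa I$, $0<\kappa\le1$, then every law $P$ has a coupling with $Q$ whose mean squared distance is at most $2\,\mathrm{KL}(P\|Q)$. This is Talagrand's inequality [18].

### A. The fine noise acts as external noise

A *noisy procedure* receives the columns of $U$ in $\mathcal A\cup\mathcal B$ and
$$y=U(b+w)+\sigma(z+z'),$$
where $z,z'$ are independent standard Gaussian vectors. It then reads at most $m$ coordinates of $b+w$.

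**Lemma C.1.** *For every hybrid procedure there is a noisy procedure with $\mathcal J(D)\le\mathcal J(D_{\rm noisy})+C\nu m$.*

*Proof.* Call $(U,\mathcal T)$ *good* if
$$U_{\mathcal T\setminus\mathcal K}U_{\mathcal T\setminus\mathcal K}^\top\succ16nI_n\quad\text{for all }\mathcal K\subseteq\mathcal T\text{ with }|\mathcal K|\le n .$$
By the singular value bound with $a=4\sqrt n$, this fails with probability at most $\binom{100n}ne^{-8n}\le e^{-2n}$. Let $\mathcal F$ be the event that the pair is not good or that the procedure requests at least $n$ indices of $\mathcal T$.

*The event $\mathcal F$ is rare.* Put $\omega=U\zeta$. Two chi-squared tail bounds give $\Pr(\|\omega\|>40n)\le2e^{-n/2}$.

Fix $U,b,w$ and the private randomness. Consider the first $n$ reads that land in $\mathcal T$. Their ordered list $\mathcal K$ is determined by $\omega$, the times of these reads, and the values $a\in\mathbb R^n$ they return. This holds because all other reads in $\mathcal C$ up to that time return zero.

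A fixed list lies in $\mathcal T$ with probability at most $(600n/d)^n$. Given a good $\mathcal T$ containing it, $(\zeta_{\mathcal K},\omega)$ has density at most $\varphi(a)(32\pi n)^{-n/2}$, where $\varphi$ is the standard Gaussian density.

Sum over times and lists, noting that each choice of times and $(a,\omega)$ selects at most one list. The probability of $n$ hits with a good pair and $\|\omega\|\le40n$ is then at most
$$\binom mn\Big(\frac{600n}d\Big)^n(32\pi n)^{-n/2}\operatorname{vol}\{\|\omega\|\le40n\}\le\Big(\frac{Cm}d\Big)^n\le e^{-n}.$$
Hence $\Pr(\mathcal F\mid b)\le Ce^{-n/2}$.

Let $D'$ equal $D$ off $\mathcal F$ and a failure symbol on $\mathcal F$. Revealing whether $\mathcal F$ occurred, and revealing $b$ when it did, can only increase $\mathcal J$. So, by (9),
$$\mathcal J(D)\le\mathcal J(D')+\mathbb E[\|\psi\|^2\mathbf 1_{\mathcal F}]\le\mathcal J(D')+C\nu de^{-n/2}\le\mathcal J(D')+C\nu m .$$

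*A noisy procedure simulates $D'$ exactly.* It draws $\mathcal T$ and the missing columns of $U$, and declares failure if the pair is not good. For $\mathcal K\subseteq\mathcal T$ with $|\mathcal K|<n$, let $q_{\mathcal K}$ be the density of $(\zeta_{\mathcal K},\omega')$, where $\zeta_{\mathcal K}$ is standard Gaussian and
$$\omega'\mid\zeta_{\mathcal K}\ \sim\ N\big(U_{\mathcal K}\zeta_{\mathcal K},\ U_{\mathcal T\setminus\mathcal K}U_{\mathcal T\setminus\mathcal K}^\top-16nI_n\big).$$
Integrating $\zeta_j$ out of $q_{\mathcal K}$ gives $q_{\mathcal K\setminus\{j\}}$. These densities need not come from one joint law on all of $\mathcal T$, but this consistency is enough to answer adaptive requests.

The simulator draws $\omega'\sim q_\varnothing$ and supplies $y+\omega'$ as the probe. It forwards reads in $\mathcal A\cup\mathcal B$, and answers zero outside $\mathcal A\cup\mathcal B\cup\mathcal T$. When $j\in\mathcal T$ is requested after $\mathcal K$, it draws $\zeta_j$ from its conditional law under $q_{\mathcal K\cup\{j\}}$. It declares failure at the $n$th such request.

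Condition on $U,\mathcal T,b,w$ and the private randomness of the simulated procedure. Along any run without failure, the conditional densities multiply to $q_{\mathcal K}(a,\omega')$. The list $\mathcal K$ depends only on the answers $a$ and on $\omega=\omega'+\sigma(z+z')$.

Integrating out $\sigma(z+z')\sim N(0,16nI_n)$ at fixed $(a,\omega)$ gives exactly the true density of $(\zeta_{\mathcal K},U\zeta)$. So the simulation produces the correct law of $(b,D')$, and $\mathcal J(D')\le\mathcal J(D_{\rm noisy})$. ∎

### B. The coarse noise acts as Gaussian noise

Fix a noisy procedure. Extend it at the end so that it reads exactly $m$ coordinates of $\mathcal A$, and let $a\in\{0,1\}^m$ record which of those reads were nonzero. It still reads at most $m$ coordinates of $\mathcal B$. Put
$$y_1=Uw+\sigma z',\qquad y_0=y_1+\sigma z,\qquad\tau^2=(4^J+1)\sigma^2\ge8n\Lambda .$$

Let $\mathcal H$ be the $\sigma$-algebra generated by $b$, $U_{\mathcal B}$ and the private randomness. Let $\mathcal G$ be generated by $\mathcal H$, $U_{\mathcal A}$, $y_0$ and $a$. The transcript is $\mathcal G$-measurable. Since $\|w\|$ is constant, $y_0\sim N(0,\tau^2I_n)$ independently of $\mathcal H$.

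**Lemma C.2.** *On an extension of the probability space there is a vector $\tilde z$ with*
$$\tilde z\mid\mathcal G\sim N\Big(\frac{\sigma y_0}{\tau^2},\Big(1-\frac{\sigma^2}{\tau^2}\Big)I_n\Big),\qquad\mathbb E[\|z-\tilde z\|^2\mid\mathcal H]\le Cne^{-\Lambda/4}.$$
*In particular, $\tilde z$ is standard Gaussian and independent of $\mathcal H$.*

*Proof.* Condition on $\mathcal H$, and let $P$ be the law of $(U_{\mathcal A},y_1,z,a)$. Let $Q$ make these four components independent. Under $Q$, the first three keep their Gaussian marginals, and $a$ has independent Bernoulli$(\gamma)$ entries, where $\gamma=e^{-\Lambda/4}n/(n+m)$.

Let $\ell_w$ be the ratio of the $N(Uw,\sigma^2I_n)$ density to the $N(0,4^J\sigma^2I_n)$ density, evaluated at $y_1$.

Given $(U_{\mathcal A},y_1,z)$, an answer string $a$ determines the set $\mathcal K(a)$ of indices reported nonzero. This map is injective. Indeed, where two strings first differ, the same index is read, and it belongs to exactly one of the two sets. Moreover,
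$$\frac{dP}{dQ}\le\frac{\mathbb E_w[\ell_w\mathbf 1\{\mathcal K(a)\subseteq\operatorname{supp}w\}]}{Q(a)},\qquad Q(a)\ge\gamma^{|\mathcal K(a)|}(1-\gamma)^m .$$

Let $w'$ be an independent copy of $w$, and put $H=|\operatorname{supp}w\cap\operatorname{supp}w'|\sim\mathrm{Bin}(Jk,1/M)$. By injectivity, the sum over $a$ is at most the sum over all sets $\mathcal K$. Since $\sum_{\mathcal K}\gamma^{-|\mathcal K|}$ over subsets of the common support equals $(1+1/\gamma)^H$,
$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2\le(1-\gamma)^{-m}\,\mathbb E_{w,w'}\big[(1+1/\gamma)^H\,\mathbb E_Q\ell_w\ell_{w'}\big].\tag{10}$$

Let $\rho=\langle w,w'\rangle/(4^J\sigma^2)$. Averaging the product of the two numerator densities over one row of $U$ gives a bivariate Gaussian density with correlation $\rho$, evaluated on the diagonal. Dividing by the marginal density and integrating gives $1/(1-\rho)$. Thus $\mathbb E_Q\ell_w\ell_{w'}=(1-\rho)^{-n}$, as in [16].

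Let $f_j$ be the fraction of sections of layer $j$ in which $w$ and $w'$ agree. Define $R_0=1$ and $R_j=R_{j-1}+3\cdot4^{j-1}(1-f_j)$, so that $1-\rho=4^{-J}R_J$. Since $R_{j-1}\le4^{j-1}$, and $1+3u\ge4^u$ on $[0,1]$,
$$R_j\ge R_{j-1}\big(1+3(1-f_j)\big)\ge R_{j-1}4^{1-f_j}.$$
Hence $1-\rho\ge4^{-H/k}$ and $(1-\rho)^{-n}\le e^{\Lambda H/4}$.

Insert this in (10). Using $M\ge d/(6Jk)$, $Jk\le n$ and (9),
$$\mathrm{KL}(P\|Q)\le\log\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2\le2\gamma m+\frac{2Jk\,e^{\Lambda/4}}{\gamma M}\le2ne^{-\Lambda/4}+24ne^{-\Lambda/2}.$$

Under $Q$, the law of $z$ given $\mathcal G$ is the Gaussian law in the statement. By the chain rule, the mean relative entropy between the conditional laws of $z$ under $P$ and $Q$ is at most $\mathrm{KL}(P\|Q)$. Talagrand's inequality, applied conditionally on $\mathcal G$, gives $\tilde z$. The last claim follows from the law of $y_0$. ∎

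### C. Fisher information of a noisy procedure

Let $D$ now denote the noisy transcript, and let $\mathcal S$ be the set of indices read in $\mathcal B$. For $i\in\mathcal B$, put
$$h_i=U_i/\sigma,\qquad\ell_i^\pm(z)=e^{\pm\langle z,h_i\rangle-\|h_i\|^2/2},\qquad L_i^\pm=\mathbb E[\ell_i^\pm(z)\mid\mathcal G].$$

Let $\Psi$ be a bounded function of the transcript preceding the answer to a read of $i$, or of the whole transcript if $i$ is never read. It depends on $(b_i,z)$ only through $z+b_ih_i$. A Gaussian shift therefore gives
$$\mathbb E[\Psi\mathbf 1\{b_i=\pm1\}]=\frac{\nu(1\pm\beta_i)}{2(1-\nu)}\,\mathbb E[\Psi\mathbf 1\{b_i=0\}L_i^\pm].\tag{11}$$

On $\{i\in\mathcal S\}$ we have $\mathbb E[\psi_i\mid D]^2\le4\cdot\mathbf 1\{b_i\ne0\}$, and we apply (11) with $\Psi=\mathbf 1\{i\in\mathcal S\}$. On $\{i\notin\mathcal S\}$, (11) gives $|\mathbb E[\psi_i\mid D]|\le\nu\,\mathbb E[\,|L_i^+-L_i^-|\mid D]$. Consequently
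$$\mathcal J(D)\le6\nu\,\mathbb E\sum_{i\in\mathcal S}(L_i^++L_i^-)+\nu^2\sum_{i\in\mathcal B}\mathbb E(L_i^+-L_i^-)^2.\tag{12}$$
It remains to bound the two sums by $Cm$ and $Cd/\Lambda$.

*The sums with $\tilde z$ in place of $z$.* Put $X_i=\langle y_0,U_i\rangle/\tau^2$. Then
$$\tilde L_i^\pm:=\mathbb E[\ell_i^\pm(\tilde z)\mid\mathcal G]=\exp\big(\pm X_i-\|U_i\|^2/(2\tau^2)\big).$$
For $|p|\le2\Lambda$, independence of $y_0$ and $U_i$ gives
$$\mathbb Ee^{pX_i}=(1-p^2/\tau^2)^{-n/2}\le e^{p^2/(8\Lambda)}.$$
Using $e^u\le e+e^{1-2\Lambda}e^{2\Lambda u}$ and (9), we obtain
$$\mathbb E\sum_{i\in\mathcal S}\tilde L_i^\pm\le em+de^{1-3\Lambda/2}\le Cm,\qquad\mathbb E(\tilde L_i^+-\tilde L_i^-)^2\le2\mathbb Ee^{2X_i}-2\le\frac2\Lambda.\tag{13}$$

*The replacement error.* Let $Y_i=\langle z,h_i\rangle$ and $\tilde Y_i=\langle\tilde z,h_i\rangle$, which have the same law. By the mean value theorem,
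$$|\ell_i^\pm(z)-\ell_i^\pm(\tilde z)|\le e^{\Lambda/20}|\langle z-\tilde z,h_i\rangle|+\Xi_i,$$
where
$$\Xi_i=e^{|Y_i|}\mathbf 1\{|Y_i|>\Lambda/20\}+e^{|\tilde Y_i|}\mathbf 1\{|\tilde Y_i|>\Lambda/20\}.$$
We have $\mathbb Ee^{\pm42Y_i}=(1-42^2/(8n))^{-n/2}\le C$. Hence $\mathbb E\Xi_i\le\mathbb E\Xi_i^2\le Ce^{-2\Lambda}$.

Lemma C.2 holds conditionally on $U_{\mathcal B}$, so
$$\sum_{i\in\mathcal B}\mathbb E(L_i^\pm-\tilde L_i^\pm)^2\le Ce^{\Lambda/10}\,\frac{\mathbb E\|U_{\mathcal B}\|_{\rm op}^2}{\sigma^2}\,ne^{-\Lambda/4}+Cde^{-2\Lambda}\le\frac{Cd}\Lambda.\tag{14}$$

Finally, let $\Gamma$ be the maximum of $\|Uu\|$ over $u\in\{0,\pm1\}^{\mathcal B}$ with at most $m$ nonzero entries. There are at most $(2ed/m)^m$ such vectors. Gaussian concentration and (9) give
$$\mathbb E\Gamma\le\sqrt{mn}+Cm\sqrt{\log(2ed/m)}\le Cm\sqrt\Lambda .$$
Since $\sum_{i\in\mathcal S}|\langle z-\tilde z,h_i\rangle|\le\Gamma\|z-\tilde z\|/\sigma$ and $\Gamma$ is $\mathcal H$-measurable,
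$$\mathbb E\sum_{i\in\mathcal S}|L_i^\pm-\tilde L_i^\pm|\le Cm\sqrt\Lambda\,e^{\Lambda/20-\Lambda/8}+Cde^{-2\Lambda}\le Cm.\tag{15}$$

Combining (12)–(15) with Lemma C.1 proves Proposition IV.1. ∎

## Appendix D. Proof of Theorem IV.2

*Lower bound.* Use the hard distribution at $\beta=0$, where $\psi=b$. Let $\hat g$ be unbiased with a finite variance factor. Then
$$\theta\nu|\mathcal B|=\mathbb E\langle\hat g,b\rangle=\mathbb E\langle\hat g_{\mathcal B},\mathbb E[b\mid D]\rangle\le\sqrt{I_*\,\mathbb E\|\hat g_{\mathcal B}\|^2}.$$
Therefore
$$\mathbb E\|\hat g-g\|^2\ge(\theta\nu|\mathcal B|)^2/I_*-\theta^2\nu|\mathcal B| .$$
By (4), $I_*/(\nu|\mathcal B|)\le C(n+m)/d\le1/2$, so the second term is at most half the first. Also by (4),
$$(\theta\nu|\mathcal B|)^2/I_*\ge cW.\tag{16}$$
Together with (5), this gives $V_s(n,m)\ge cW$.

*Upper bound.* The RGE attains $O(d/n)$. If $m\ge n/\Lambda$, Theorem III.3 attains the last three terms of (3), and the second term is at least the fifth.

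Suppose $m<n/\Lambda$. By (4), $W$ is the smaller of the first two terms of (3), so it remains to attain the second. Here we combine sparse recovery with a control variate, in the spirit of [7], [8], [10].

We use the Gaussian form of the Kashin–Garnaev–Gluskin theorem [19, Chs. 9–10]. With probability at least $1-2e^{-cn'}$, every $u$ in the kernel of an $n'\times d$ standard Gaussian matrix satisfies
$$\|u\|\le C\|u\|_1\sqrt{\log(ed/n')/n'}.$$

Use $n'=\lfloor n/2\rfloor$ directions, and let $h$ be a vector of least $\ell_1$ norm consistent with their answers. Then $g-h$ lies in the kernel and $\|g-h\|_1\le2\|g\|_1$. Hence $\mathbb E\|g-h\|^2\le C\|g\|_1^2\Lambda/n$.

Return $h$ plus the RGE of $g-h$ formed from the remaining directions. This is unbiased, with variance at most $Cd\Lambda\|g\|_1^2/n^2$. ∎

## Appendix E. Optimization

### A. Proof of Theorem V.1

*Upper bounds.* The estimator of Theorem IV.2 satisfies $\mathbb E[\|\hat g\|^2\mid g]\le C(1+W)|g|_s^2$. Averaged projected stochastic gradient descent, started at zero with step $\eta$, has error at most $1/(2\eta T)+C\eta(1+W)$. Optimizing $\eta$ gives the upper bound in part 1.

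In part 2, $|\nabla f|_s^2\le(1+d/s)\|\nabla f\|^2$. Hence $\mathbb E\|\hat g\|^2\le A\|\nabla f\|^2+B$, with $A=C(1+W)d/s$ and $B=C(1+W)G^2$. For $\eta\le1/(LA)$, smoothness gives, as in [2],
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Delta}{\eta T}+L\eta B .$$
Take $\eta=\min\{1/(LA),\sqrt{\Delta/(LBT)}\}$ and output a uniformly random iterate.

*Lower bound.* Let $F(x;g)=c_1\langle g,x\rangle$, with $g$ drawn as in Section IV. By (5), a small absolute constant $c_1$ makes this problem admissible. Its objective is $f(x)=c_1\theta\nu\langle\beta,x\rangle$.

Given the past, each iteration is a hybrid procedure on a fresh $g$. The scores of the iterations are martingale differences, so the whole run has Fisher information trace at most $TI_*$.

Let $N=|\mathcal B|$ and $\delta^2=N/(TI_*)$. Since $I_*\ge n^2/(d\Lambda)\ge4/d$ and $T\ge d^2$, we have $\delta\le1/2$. Give the $\beta_i$ independent priors with density $\delta^{-1}\cos^2(\pi u/(2\delta))$ on $[-\delta,\delta]$. Each prior has Fisher information $\pi^2/\delta^2$.

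The multivariate van Trees inequality [20] gives, for any estimator $\hat\beta$,
$$\mathbb E\|\hat\beta-\beta\|^2\ge\frac{N^2}{TI_*+N\pi^2/\delta^2}\ge\frac{N\delta^2}{11}.$$

Let $r^2=\mathbb E\|\beta\|^2$ and $\bar\beta=\beta/\|\beta\|$, and take $\hat\beta=-r\hat x_{\mathcal B}$. Then
$$\|\hat\beta-\beta\|\le\|\beta\|\,\|\hat x+\bar\beta\|+\big|r-\|\beta\|\big|,\qquad\mathbb E(r-\|\beta\|)^2\le\frac{\operatorname{Var}\|\beta\|^2}{r^2}\le\delta^2 .$$
Since $N$ is large and $\|\beta\|\le\delta\sqrt N$, it follows that $\mathbb E[\|\beta\|\,\|\hat x+\bar\beta\|^2]\ge c\delta\sqrt N$.

On the unit ball, $f(x)-\min f\ge\frac12c_1\theta\nu\|\beta\|\,\|x+\bar\beta\|^2$. By (16), the expected error is at least
$$c\,\theta\nu N/\sqrt{TI_*}\ge c\sqrt{W/T}.$$

The remaining bound $c/\sqrt T$ holds even when gradients are fully observed. Take $F(x;\xi)=\xi x_1/2$, where $\xi\in\{\pm1\}$ has mean $\pm c/\sqrt T$. With $T$ samples, any test mistakes the sign of this mean with constant probability. ∎

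### B. Proof of Corollary V.2

For $\varepsilon\le c/d$, Theorem V.1 shows that more than $d^2$ iterations are needed. The FQC at fixed budgets is therefore $\Theta(q(1+W)/\varepsilon^2)$, where $q=n+m$. From (3) and $q\Lambda\le d$,
$$q(1+W)\ge q+\min\Big\{d,\ \frac{ds}q,\ d\sqrt{\frac s{q\Lambda}}\Big\}\ge\sqrt{ds}.$$
The choice $n=m=\lceil\sqrt{ds}\,\rceil$ satisfies Assumption 1 and gives $W\le1$.

For $m=0$, we have $q(1+W)=n+\min\{d,\ ds\log(d/n)/n\}$. The first term increases in $n$ and the second does not. Both are of order $\sqrt{ds\log(d/s)}$ when $n$ is of that order. ∎

## References

[1] P. Sharma, K. Xu, S. Liu, P.-Y. Chen, X. Lin, and P. K. Varshney, "Zeroth-order hybrid gradient descent: Towards a principled black-box optimization framework," arXiv:2012.11518, 2020.

[2] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

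[3] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[4] X. Lian, H. Zhang, C.-J. Hsieh, Y. Huang, and J. Liu, "A comprehensive linear speedup analysis for asynchronous stochastic parallel optimization from zeroth-order to first-order," *NeurIPS*, 2016.

[5] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, 2015.

[6] J. Wangni, J. Wang, J. Liu, and T. Zhang, "Gradient sparsification for communication-efficient distributed optimization," *NeurIPS*, 2018.

[7] Y. Wang, S. Du, S. Balakrishnan, and A. Singh, "Stochastic zeroth-order optimization in high dimensions," arXiv:1710.10551, 2017.

[8] H. Cai, D. McKenzie, W. Yin, and Z. Zhang, "Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling," arXiv:2003.13001, 2020.

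[9] R. Qiu and H. Tong, "Gradient compressed sensing: A query-efficient gradient estimator for high-dimensional zeroth-order optimization," *ICML*, 2024.

[10] A. Ryabchenko, J. Qian, and W. Mou, "Adaptively incorporating directional hints into zeroth-order optimization," arXiv:2609.08277, 2026.

[11] S. Wang, Z. Chen, and M. Tang, "CurvZO: Adaptive curvature-guided sparse zeroth-order optimization for efficient LLM fine-tuning," arXiv:2603.21725, 2026.

[12] E. Cohen, R. Pagh, and D. P. Woodruff, "WOR and $p$'s: Sketches for $\ell_p$-sampling without replacement," arXiv:2007.06744, 2020.

[13] N. Duffield, C. Lund, and M. Thorup, "Priority sampling for estimation of arbitrary subset sums," *J. ACM*, 2007.

[14] A. Joseph and A. R. Barron, "Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity," *IEEE Trans. Inf. Theory*, 2012.

[15] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," *SODA*, 2010.

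[16] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046, 2019.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[19] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
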